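# FROM HORIZON BACK TO DIMENSION: KRYLOV CORESETS FOR GENERAL REGRESSION LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For least squares, about $T$ weighted rows preserve the loss at every point that $T$ gradient steps can reach, whatever the dimension and the step sizes. We determine which other losses share this property. Differentiable convex regression losses fall into exactly three classes. Quadratic losses need $\Theta(T)$ rows. Polynomial losses of degree $p\ge4$ have dimension-free coresets, whose optimal size is $(p-1)^{(1/2+o(1))T^2}$ for gradient descent and $(p-1)^{(1/6+o(1))T^3}$ for all methods that move in the span of past gradients. Every other loss needs at least $d-1$ rows after only two steps. For $\ell_p$ regression we determine the joint dependence on horizon and dimension. In particular, when $p$ is not an even integer, preserving two gradient steps in dimension $d+1$ is as hard as preserving all of $\mathbb R^d$, at every accuracy. The separation from least squares survives the standard restriction of step sizes to the inverse smoothness constant: for every $p>2$, such runs can require $\Omega(d/\log d)$ rows at horizon $O(\log^5d)$.

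## 1 INTRODUCTION

Many regression problems minimize an objective of the form

$$F(x)=\sum_{i=1}^n\varphi(a_i^\top x-b_i),\qquad x\in\mathbb R^d,$$

by gradient descent (GD),

$$x_{t+1}=x_t-\eta_t\nabla F(x_t).$$

A coreset replaces the sum by a small weighted subsum. If it must be accurate on all of $\mathbb R^d$, its size grows with $d$.

Anonymous (2027) showed that for least squares the horizon $T$ can take the place of $d$. Their strong Krylov coreset has $O(\epsilon^{-2}T\log T)$ rows at constant failure probability, and it is accurate on the whole affine Krylov space of order $T$. That space contains the iterates of every step-size schedule and every momentum rule. One coreset, built before these choices are made, can therefore evaluate all of them. The authors leave open whether horizon-dependent coresets exist for $\ell_p$ regression.

For one fixed run, existing tools give an answer. Its iterates span an affine space of dimension at most $T$, where Lewis-weight sampling needs $\widetilde O(T^{\max\{1,p/2\}})$ rows at fixed accuracy (Cohen & Peng, 2015). But when the gradient is nonlinear, different schedules span different spaces. The counterpart of the Krylov space is then the set of all points reachable in $T$ steps. This set is described by $T$ step sizes, or by $O(T^2)$ coefficients if momentum is allowed, regardless of $d$. We study the following question: *for which losses does a short horizon make the reachable set easier to summarize than the whole parameter space?*

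We answer it for all differentiable convex losses. A bound that depends only on the horizon exists exactly for polynomial losses, and that bound is polynomial in $T$ exactly for quadratic losses.

The lower bounds rest on an auxiliary objective that we call a carrier. A carrier uses the step sizes as an address and delivers the last iterate to a point chosen in advance. It lets us place the hard queries of another regression problem inside the reachable set. For a non-polynomial loss, two steps provide arbitrarily many addresses. For a polynomial loss, the number of addresses is limited by the degrees of the iterates in the step sizes, and we construct carriers that nearly attain this limit.

Carriers may take steps that increase the loss. We therefore give a second construction for $\ell_p$ regression, in which every step obeys the usual smoothness condition and the loss decreases throughout.

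### 1.1 Our Contributions

- **A classification of losses (Theorem 3.4).** At fixed accuracy, the optimal worst-case size is as follows. The last row includes the Huber loss and every $\ell_p$ loss with $p>1$ not an even integer.

| Loss | All GD schedules | All span methods |
|---|---|---|
| Quadratic | $\Theta(T)$ | $\Theta(T)$ |
| Polynomial of degree $p\ge4$ | $(p-1)^{(1/2+o(1))T^2}$ | $(p-1)^{(1/6+o(1))T^3}$ |
| Not a polynomial | at least $d-1$ for $T\ge2$ | at least $d-1$ for $T\ge2$ |

- **Horizon versus dimension in $\ell_p$ regression (Theorem 4.2).** If $p$ is not an even integer, restricting attention to any horizon $T\ge2$ saves at most one dimension. For even $p\ge4$, the optimal size for GD is $\min\{d^{p/2},(p-1)^{T^2/2}\}^{1+o(1)}$. The benefit of the horizon thus ends at $T\approx\sqrt{p\log_{p-1}d}$.

- **A lower bound for safe step sizes (Theorem 5.1).** For every $p>2$, runs with step sizes at most the inverse smoothness constant can require $2^{\Omega(T^{1/5})}$ rows.

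### 1.2 Other Related Work

**Coresets for the whole space.** At fixed accuracy, $\ell_p$ regression has coresets of size $\widetilde O(d^{\max\{1,p/2\}})$, and this is optimal up to logarithms (Bourgain et al., 1989; Cohen & Peng, 2015; Li et al., 2021). Even exponents are known to be special in this theory (Schechtman, 2011; Li et al., 2021). Logistic regression has no small coresets in general (Munteanu et al., 2018). These lower bounds choose their queries freely, whereas ours must be produced by a few gradient steps on the instance itself.

**Local and trajectory-based coresets.** Raj et al. (2020) and Huang et al. (2021) preserve the objective near the current iterate. Inane et al. (2026) select data to imitate a reference training run. The closest work is Anonymous (2027), whose strong coreset is the quadratic case of our definition. We remove the logarithm from its size by a direct application of Batson et al. (2012).

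**Sources of the techniques.** The two-step carrier uses the universal approximation theorem of Leshno et al. (1993). The polynomial carrier combines the convexity argument behind Hilbert's identities (see Reznick, 1992) with the chain structure used in oracle lower bounds (Nesterov, 2004; Carmon et al., 2020). Exact coresets from Carathéodory's theorem are standard (Maalouf et al., 2019). The filter in Lemma C.1 is a classical Blaschke-product approximation (Walsh, 1935).

## 2 PRELIMINARIES

A *loss* is a nonconstant, differentiable, convex function $\varphi:\mathbb R\to[0,\infty)$. Such a function is unbounded and has a continuous derivative. An *instance* consists of an initial point $x_0$ and an objective

$$F(x)=\sum_{i=1}^n\mu_i\,\varphi(a_i^\top x-b_i),\qquad \mu_i>0.$$

We call its summands *rows*. The $\ell_p$ loss is $\varphi(u)=|u|^p/p$ for $p>1$. For this loss, the weights $\mu_i$ can be absorbed into $a_i$ and $b_i$.

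**Reachable sets.** A *GD run* uses arbitrary step sizes $\eta_t\ge0$. A *span run* is any sequence with

$$x_t\in x_0+\operatorname{span}\{\nabla F(x_0),\dots,\nabla F(x_{t-1})\}.$$

Let $\mathcal G_T$ and $\mathcal K_T$ be the sets of points visited within $T$ steps by GD runs and span runs, respectively. Then $\mathcal G_T\subseteq\mathcal K_T$. For least squares, $\mathcal K_T$ is exactly the affine Krylov space of order $T$.

**Definition 2.1 (Coreset).** An $\epsilon$-coreset for $\mathcal X\subseteq\mathbb R^d$ is a set $S$ of rows with positive multipliers whose weighted sum $F_S$ satisfies

$$(1-\epsilon)F(x)\le F_S(x)\le(1+\epsilon)F(x)\qquad\text{for all }x\in\mathcal X.$$

Let $m^{\rm gd}(T,d,\epsilon)$ be the supremum, over instances of dimension at most $d$, of the smallest size of an $\epsilon$-coreset for $\mathcal G_T$. Define $m^{\rm span}(T,d,\epsilon)$ using $\mathcal K_T$, and $m^{\rm all}(d,\epsilon)$ using the whole parameter space. We write $d=\infty$ when the dimension is unrestricted. Throughout, $\epsilon\in(0,1)$, and implicit constants may depend on $\varphi$ and $\epsilon$.

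We use two published results.

**Fact 2.2 (Batson et al., 2012).** For every $k$-dimensional subspace of $\mathbb R^n$, there are weights $w_i\ge0$, of which $O(k/\epsilon^2)$ are nonzero, such that $\sum_iw_iz_i^2\in(1\pm\epsilon)\|z\|_2^2$ for all $z$ in the subspace.

**Fact 2.3 (Leshno et al., 1993).** If $\psi:\mathbb R\to\mathbb R$ is continuous and not a polynomial, then the functions $u\mapsto\psi(au-b)$, for $a,b\in\mathbb R$, span a dense subspace of the continuous functions on every compact interval.

## 3 KRYLOV CORESETS FOR GENERAL LOSSES

**Polynomial losses.** Suppose that $\varphi$ has degree $p$, and put $q=p-1$. Each gradient step multiplies the degree of the iterate in an earlier step size by at most $q$. On the reachable set, all rows therefore lie in a space of polynomials whose dimension depends only on $p$ and $T$. Carathéodory's theorem then gives an exact coreset. The main task is to show that this dimension count cannot be substantially improved, even at constant accuracy.

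**Carriers.** We separate the task of reaching many points from the task of making those points hard.

**Definition 3.1 (Carrier).** A $T$-step carrier for $w_1,\dots,w_N\in\mathbb R^d$, with overhead $D$, is an objective $B(z,w)$ on $\mathbb R^D\times\mathbb R^d$ with loss $\varphi$, started at the origin, such that:

1. for each $j$, some run has $w=0$ at all times $t<T$ and $w=w_j$ at time $T$;
2. the vector $\nabla B(0)$ has zero $w$-component and is not orthogonal to the coefficient vector of any row.

It is a GD carrier or a span carrier according to the type of the runs.

If $H(w)$ is another objective with $\nabla H(0)=0$, then adding $H$ to $B$ leaves these runs unchanged. Thus $H$ is evaluated at the points $w_j$ without influencing how they are reached.

**Lemma 3.2.** *If $\varphi$ is not a polynomial, every finite list of points has a two-step GD carrier with overhead one.*

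For a polynomial loss, we arrange the coordinates in layers, and one new layer becomes active at each step. The active layer stores monomials in the parameters chosen so far, and the next layer stores their $q$-fold products. GD supplies one new parameter at time $t$, while a span method supplies $t$. A parameter supplied at time $t$ can reach degree about $q^{T-t}$. This accounts for the exponents $\sum_t(T-t)\approx T^2/2$ and $\sum_tt(T-t)\approx T^3/6$.

**Lemma 3.3.** *Let $\varphi$ be a polynomial of degree $p\ge4$, and let $q=p-1$. For large $T$, there are integers $N_T^{\rm gd}$ and $N_T^{\rm span}$ with*

$$\log_qN_T^{\rm gd}=\tfrac12T^2+O(T\log T),\qquad \log_qN_T^{\rm span}=\tfrac16T^3+O(T^2\log T),$$

*such that, for either type of run, every list of at most $N_T$ points has a $T$-step carrier with overhead $N_T^{1/q+o(1)}$.*

These two lemmas give the lower bounds for nonquadratic losses. The proofs are in Appendix A.

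**Theorem 3.4.** *Fix a loss $\varphi$ and an accuracy $\epsilon\in(0,1)$.*

*(a) If $\varphi$ is quadratic, then $m^{\rm gd}(T,\infty,\epsilon)$ and $m^{\rm span}(T,\infty,\epsilon)$ are both $\Theta(T)$.*

*(b) If $\varphi$ is a polynomial of degree $p\ge4$, then*

$$\log_{p-1}m^{\rm gd}(T,\infty,\epsilon)=\tfrac12T^2+O(T\log T),$$

$$\log_{p-1}m^{\rm span}(T,\infty,\epsilon)=\tfrac16T^3+O(T^2\log T).$$

*The upper bounds are attained by exact coresets.*

*(c) If $\varphi$ is not a polynomial, then $m^{\rm gd}(2,d,\epsilon)\ge d-1$.*

A nonnegative polynomial has even degree, so the three cases are exhaustive.

## 4 HORIZON VERSUS DIMENSION IN $\ell_p$ REGRESSION

**Removing the carrier.** To compare reachable sets with the whole space, we want a coreset for the combined objective to yield a coreset for $H$. Giving the carrier a small weight is not sufficient, because a coreset could give its rows large multipliers. Condition 2 of Definition 3.1 excludes this. One long first step makes every carrier row large while keeping $w=0$.

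**Lemma 4.1.** *Let $H$ be an $\ell_p$ objective minimized at $0$, and let $B$ be a $T$-step $\ell_p$ carrier for $w_1,\dots,w_N$. For every $\gamma>0$, there is $\mu>0$ with the following property. Every $\epsilon$-coreset for the corresponding reachable set of $F=\mu B+H$ restricts to a reweighting $H_S$ satisfying*

$$|H_S(w_j)-H(w_j)|\le\epsilon H(w_j)+\gamma\qquad(1\le j\le N).$$

**Choosing the queries.** When $p$ is not an even integer, the list can be arbitrarily long. By compactness, some finite list rules out every subset that is too small to be a coreset for $H$. When $p$ is even, we use about $d^{p/2}$ nearly orthogonal vectors. The overhead in Lemma 3.3 is then $o(d)$. Appendix B gives the details.

**Theorem 4.2.** *Consider the $\ell_p$ loss with $p>1$.*

*(a) If $p$ is not an even integer, then for all $T,d\ge2$ and all $\epsilon\in(0,1)$,*

$$m^{\rm all}(d-1,\epsilon)\le m^{\rm gd}(T,d,\epsilon)\le m^{\rm span}(T,d,\epsilon)\le m^{\rm all}(d,\epsilon).$$

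*(b) If $p\ge4$ is even and $\epsilon$ is fixed, then as $\min\{T,d\}\to\infty$,*

$$m^{\rm gd}(T,d,\epsilon)=\min\{d^{p/2},(p-1)^{T^2/2}\}^{1+o(1)},$$

$$m^{\rm span}(T,d,\epsilon)=\min\{d^{p/2},(p-1)^{T^3/6}\}^{1+o(1)}.$$

The threshold $T=2$ in (a) is exact. The set $\mathcal K_1$ lies on a line, where Lewis-weight sampling gives a coreset of size independent of $d$.

## 5 SAFE STEP SIZES

Let $p\ge2$ and $F(x)=\|Ax-b\|_p^p/p$. The equivalent objective $f(x)=\frac12\|Ax-b\|_p^2$ is convex and has a globally $L$-Lipschitz gradient, where $L=(p-1)\|A\|_{2\to p}^2$ (see Ball et al., 1994). Since $\nabla F=\|Ax-b\|_p^{p-2}\nabla f$, a step of size at most $1/L$ on $f$ is a step on $F$ with

$$\eta_t\,(p-1)\|A\|_{2\to p}^2\,\|Ax_t-b\|_p^{p-2}\le1.\tag{1}$$

We call such a step *safe*. For $p=2$, this is the usual condition $\eta_t\|A\|_2^2\le1$.

**Recording the order of the steps.** Safe steps never increase the loss, so a row can come to dominate only by decaying more slowly than the others. We consider schedules whose first $k$ normalized step sizes are different orderings of one multiset. For each ordering, the instance contains a path of coordinates that ends in a slowly decaying output row. A signal crosses the path in the minimum possible time essentially only under that ordering.

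**Letting the record dominate.** The remaining steps shrink all other rows. A late signal could cross a wrong path during this phase, so the last edge of every path must close after time $k$. We achieve this with coordinates that evolve almost linearly. Linear GD steps commute, so these coordinates agree at time $k$ under all orderings, and one linear form can control the last edge of every path. Appendix C proves the following result.

**Theorem 5.1.** *For every $p>2$ and every sufficiently large even $k$, there is an $\ell_p$ instance of dimension $O(kN)$, where $N=\binom k{k/2}$, with the following property. Every $\frac12$-coreset for the points reachable by $O(k^5)$ safe GD steps has at least $N$ rows.*

*Consequently, safe runs of horizon $T$ can require $2^{\Omega(T^{1/5})}$ rows, and $\Omega(d/\log d)$ rows can be necessary at horizon $O(\log^5d)$.*

## 6 CONCLUSION

The horizon alone bounds the size of a coreset for the reachable set exactly when the loss is a polynomial. Among these losses, only quadratics give a bound polynomial in $T$. For $\ell_p$ regression with $p\ne2$, the full dependence on the dimension returns after two steps, or after $\Theta(\sqrt{\log d})$ GD steps when $p$ is even.

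We have not determined the optimal size for safe runs. The instance in Theorem 5.1 also has minimum loss zero, so it does not address safe runs that start from a constant-factor approximate solution. Finally, our lower bounds concern preservation of the loss. They do not apply to weak coresets, which only need to identify one good point.

## A PROOFS FOR GENERAL LOSSES

We first construct the carriers and then convert them into lower bounds.

### A.1 Non-polynomial losses

*Proof of Lemma 3.2.* Put $w_0=0$. The function $\varphi'$ is continuous and is not a polynomial. By Fact 2.3, the vectors

$$\big(\varphi'(au-b)\big)_{u=-N,\dots,N},\qquad a,b\in\mathbb R,$$

span a dense subspace of $\mathbb R^{2N+1}$, and hence all of it. By continuity, the vectors with $a\ne0$ suffice. There are therefore finitely many $a_i\ne0$, $b_i\in\mathbb R$ and $c_i\in\mathbb R^d$ such that

$$\sum_i\varphi'(a_iu-b_i)\,c_i=-w_{|u|}\qquad(u=-N,\dots,N).$$

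Set $B(u,w)=\sum_i\varphi(a_iu+c_i^\top w-b_i)$. If $\partial_uB(0,0)=0$, add a row $\varphi(u-b)$ with $\varphi'(-b)\ne0$. Then $\nabla_wB(u,0)=-w_{|u|}$ at the listed integers, and $\nabla B(0,0)$ is a nonzero multiple of the first coordinate vector. This gives condition 2.

A first step of size $j/|\partial_uB(0,0)|$ reaches $(j,0)$ or $(-j,0)$. A second step of size one then has $w$-component $w_j$. □

### A.2 Polynomial losses

The next lemma realizes an arbitrary polynomial as part of a regression objective, at the cost of a radial term.

**Lemma A.1.** *Let $\varphi$ be a polynomial of degree $p$. Define $\Phi(x)=\mathbb E\,\varphi(a^\top x-b)$, where $(a,b)$ is standard Gaussian. For every polynomial $Q$ of degree at most $p$, there is $\gamma>0$ such that $\Phi-\gamma Q$ is a finite positive combination of functions $\varphi(a^\top x-b)$ in which the first entry of $a$ is nonzero. Moreover, $\nabla\Phi(x)$ is a scalar multiple of $x$.*

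*Proof.* The function $\Phi$ is a rotation-invariant polynomial, which proves the last assertion.

The span of the functions $\varphi(a^\top x-b)$ contains their derivatives in $b$. It thus contains $(a^\top x)^j$ for all $a$ and all $j\le p$. By polarization, it is the space of all polynomials of degree at most $p$.

Let $\mathcal C$ be the convex cone generated by those functions in which the first entry of $a$ is nonzero. Suppose that $\Phi$ is not an interior point of $\mathcal C$. Then some nonzero linear functional $\Lambda$ is nonnegative on $\mathcal C$ and has $\Lambda(\Phi)\le0$. The continuous function $(a,b)\mapsto\Lambda(\varphi(a^\top\cdot-b))$ is nonnegative and has nonpositive Gaussian mean, so it vanishes identically. Hence $\Lambda=0$, a contradiction. □

*Proof of Lemma 3.3.* Set $\ell=\lceil2\log_qT\rceil+1$ and $T'=T-\ell$.

**Parameters.** For GD, introduce parameters $\zeta_{t,0}$ with $1\le t<T'$. For span runs, introduce $\zeta_{t,s}$ with $0\le s<t<T'$. For a set $J$ of parameters, let $\operatorname{Box}(J)$ be the set of monomials in $J$ in which each $\zeta_{t,s}$ has exponent at most $q^{T'-t-1}$.

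Let $N_T$ be the size of the box of all parameters. Put $k_t=1$ for GD and $k_t=t$ for span runs. Then

$$N_T=\prod_{t=1}^{T'-1}\big(q^{T'-t-1}+1\big)^{k_t},$$

which gives the stated estimates of $\log_qN_T$.

**Lists of monomials.** We define sets $P_1,\dots,P_T$, each containing the monomial $1$. For $t\le T'$, let

$$P_t=\{1\}\cup\{\zeta_{t',s}^{\,e}:\ t'<t,\ 1\le e\le q^{t-t'-1}\}.$$

To define the remaining sets, divide the parameters into $q$ groups by adding each parameter to the group whose box is currently smallest. Every group then has a box of size at most $q^TN_T^{1/q}$. There are fewer than $T^2\le q^{\ell-1}$ parameters, so we can refine this partition into a tree of height $\ell$. Its root is the full parameter set, its leaves are singletons, and each node has at most $q$ children. Let $P_{T'+j}$ be the union of the boxes of the nodes at height $j$.

Thus $P_T$ is the full box. Every member of $P_{t+1}$ is either a parameter $\zeta_{t,s}$ or a product of $q$ members of $P_t$. Moreover,

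$$\sum_{t<T}|P_t|\le T^3q^TN_T^{1/q}=N_T^{1/q+o(1)}.\tag{2}$$

**The objective.** For $1\le t<T$, layer $t$ has coordinates $z_{t,\pi}$, indexed by $\pi\in P_t$. Layer $T$ is $w$. Write $u_t=z_{t,1}$, and let $u_0$ denote the constant one. For $\pi\in P_{t+1}$, fix a representation of $\pi$ as above and define

$$M_{t,\pi}=\begin{cases}z_{t,\pi_1}\cdots z_{t,\pi_q}&\text{if }\pi=\pi_1\cdots\pi_q,\\ u_t^{q-1}u_s&\text{if }\pi=\zeta_{t,s}.\end{cases}$$

This monomial has degree at most $q$, depends only on layers $1,\dots,t$, and vanishes when layer $t$ is zero. For vectors $c_\pi\in\mathbb R^d$ to be chosen below, put

$$Q=u_1+\sum_{t=1}^{T-2}\sum_{\pi\in P_{t+1}}z_{t+1,\pi}M_{t,\pi}+\sum_{\pi\in P_T}(c_\pi^\top w)M_{T-1,\pi}.$$

Apply Lemma A.1, with $u_1$ as the first coordinate, and let $B=\Phi-\gamma Q$. The vector $-\nabla B(0)$ is $\gamma$ times the first coordinate vector, so condition 2 holds. The overhead is bounded by (2).

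**The runs.** If $x$ is supported on layers $1,\dots,t$, then $-\nabla B(x)$ is supported on layers $1,\dots,t+1$. For $t<T-1$, its layer $t+1$ is $\gamma(M_{t,\pi}(x))_\pi$. For $t=T-1$, its last layer is $\gamma\sum_\pi M_{T-1,\pi}(x)c_\pi$.

Assign arbitrary positive values $\zeta$ to the parameters. We claim that there is a run in which, for $1\le t<T$, the point $x_t$ is supported on layers $1,\dots,t$ and its coordinates satisfy

$$u_t>0,\qquad z_{t,\pi}=u_t\,\pi(\zeta)\ \ (\pi\in P_t),\qquad u_s=\zeta_{t,s}u_t\ \text{ for every parameter }\zeta_{t,s}.\tag{3}$$

The first step can set $u_1=1/\zeta_{1,0}$. Suppose that (3) holds up to time $t$. Then $M_{t,\pi}(x_t)=u_t^q\pi(\zeta)$ for all $\pi\in P_{t+1}$. Among the gradients computed so far, only $\nabla B(x_t)$ can be nonzero on layer $t+1$. Hence the middle identity in (3) holds at time $t+1<T$ for every choice of the next iterate.

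For GD, the step size can give $u_{t+1}$ any positive value, which is all that the other conditions require. For span runs, consider the coordinates $u_1,\dots,u_{t+1}$ of $\nabla B(x_0),\dots,\nabla B(x_t)$. They form a triangular matrix with nonzero diagonal, so these coordinates of $x_{t+1}$ can be prescribed freely. This proves the claim.

A last step of suitable positive size gives

$$w=\sum_{\pi\in P_T}\pi(\zeta)\,c_\pi.$$

Let each $\zeta_{t,s}$ range over $q^{T'-t-1}+1$ distinct positive values. The resulting matrix $(\pi(\zeta))_{\zeta,\pi}$ is a Kronecker product of invertible Vandermonde matrices. We can therefore choose the vectors $c_\pi$ so that the $N_T$ values of $w$ are arbitrary. □

### A.3 From carriers to coreset size

**Lemma A.2.** *Suppose that the standard basis of $\mathbb R^N$ has a $T$-step carrier with overhead $D$. Then some instance of dimension $D+N$ requires at least $N$ rows in every $\epsilon$-coreset for the corresponding reachable set.*

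*Proof.* Let $B$ be the carrier, let $x^1,\dots,x^N$ be the endpoints of its runs, and let $x^0=0$. Choose $\Lambda\ge1$ to bound every ratio between two positive values taken by the same row of $B$ on these points. Define

$$F=B+\sum_{j=1}^N\big[\varphi(M_je_j^\top w)+\varphi(-M_je_j^\top w)\big].$$

The added terms have zero gradient at $w=0$, so every $x^j$ remains reachable. The value $F(x^j)$ depends on $M_j$ but not on the other scales, and it is unbounded in $M_j$. Choose the scales in order so that

$$F(x^j)>N\Lambda\,\frac{1+\epsilon}{1-\epsilon}\max_{0\le j'<j}F(x^{j'}).$$

Consider a coreset with at most $N$ rows. For each $j\ge1$, some row $i(j)$ contributes at least $F_S(x^j)/N$ at $x^j$. Its value at $x^j$ then exceeds $\Lambda$ times its value at every $x^{j'}$ with $j'<j$.

If $i(j)$ belongs to $B$, it must vanish at all these earlier points, so $j$ is the first index at which it is positive. If $i(j)$ is an added row, its values at $x^j$ and $x^0$ differ, so it belongs to the $j$th pair. In both cases the row determines $j$. The coreset thus has $N$ distinct rows. □

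*Proof of Theorem 3.4.* Lemmas 3.2, 3.3 and A.2 give (c) and the lower bounds in (b).

For the upper bounds in (b), put $q=p-1$. The iterate $x_t$ introduces $k_t$ coefficients, where $k_t=1$ for GD and $k_t=t$ for span runs. By induction, $x_T$ is a polynomial of degree at most $q^{T-t}$ in each of them. Every earlier iterate also occurs as $x_T$ for some choice of coefficients. As functions of the coefficients, all rows therefore lie in a vector space of dimension at most

$$D_T=\prod_{t=1}^T\big(pq^{T-t}+1\big)^{k_t}.$$

By Carathéodory's theorem for cones, their sum is a nonnegative combination of at most $D_T$ of them. This is an exact coreset. Finally, $\log_qD_T$ is $T^2/2+O(T)$ for GD and $T^3/6+O(T^2)$ for span runs.

For (a), write $\varphi(u)=\alpha(u-u_*)^2+\beta$ with $\alpha>0$ and $\beta\ge0$. The set $\mathcal K_T$ is an affine space of dimension at most $T$. The vectors $(\sqrt{\mu_i}(a_i^\top x-b_i-u_*))_i$ for $x\in\mathcal K_T$, together with $(\sqrt{\mu_i})_i$, span at most $T+2$ dimensions. Fact 2.2 gives the upper bound.

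For the lower bound, take $F(x)=\sum_{i=1}^T\varphi(u_*+\sqrt i\,e_i^\top x)$ and start from the all-ones vector. The $T-1$ steps of sizes $1/(2\alpha j)$, $j\ne i$, annihilate every coordinate except the $i$th. One more step makes row $i$ arbitrarily large without changing any other row. Hence every row is needed. □

## B PROOFS FOR $\ell_p$ REGRESSION

*Proof of Lemma 4.1.* On $\{w=0\}$ we have $\nabla F=\mu\nabla B$. After rescaling the steps, the endpoints $x^j$ of the carrier remain reachable for every $\mu>0$. So does $\widehat x=-\eta\nabla B(0)$, for every $\eta\ge0$.

Fix $\Gamma>0$. By condition 2, we can choose $\eta$ so that each row of $B$ is at least $\Gamma$ times as large at $\widehat x$ as at every $x^j$. Write a coreset objective as $F_S=B_S+H_S$. Then

$$B_S(x^j)\le\frac{F_S(\widehat x)}\Gamma\le\frac{2(\mu B(\widehat x)+H(0))}\Gamma.$$

The coreset guarantee at $x^j$ also gives

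$$|H_S(w_j)-H(w_j)|\le\epsilon H(w_j)+2\mu B(x^j)+B_S(x^j).$$

Choosing first $\Gamma$ large and then $\mu$ small proves the claim. □

*Proof of Theorem 4.2(a).* Only the first inequality needs proof. Let $H$ be an objective on $\mathbb R^{d-1}$ that has no $\epsilon$-coreset of size at most $m$ for the whole space. Translate it so that $0$ is a minimizer, and discard identically zero rows. Choose a point $w_*$ at which every row is positive.

Consider the nonnegative multiplier vectors that have at most $m$ nonzero entries and satisfy $H_S(w_*)\le2H(w_*)+1$. They form a compact set. For each of them, there are $w$ and $\gamma\in(0,1)$ such that

$$|H_S(w)-H(w)|>\epsilon H(w)+\gamma.\tag{4}$$

This condition is open in the multipliers. A finite subcover gives one finite list of points and one $\gamma\in(0,1)$ that work for the entire compact set. After adding $w_*$ to the list, every reweighting with at most $m$ rows satisfies (4) at some listed point.

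Apply Lemmas 3.2 and 4.1 to this list. The resulting instance has dimension $d$ and has no $\epsilon$-coreset of size at most $m$ for $\mathcal G_2$. □

*Proof of Theorem 4.2(b).* Theorem 3.4 gives the upper bounds in terms of $T$. For the bound in terms of $d$, we follow Schechtman (2011). The vectors $((a_i^\top x-b_i)^{p/2})_i$ span at most $\binom{d+p/2}{p/2}$ dimensions, so Fact 2.2 gives $O(d^{p/2})$ rows.

For the lower bound, put $d'=\lfloor d/2\rfloor$ and $\beta=(1-\epsilon)/10$. For a small constant $c>0$, there are $n=\lfloor c(d')^{p/2}\rfloor$ unit vectors in $\mathbb R^{d'}$ with

$$\sum_{j\ne i}|w_i^\top w_j|^p\le\beta\qquad\text{for every }i.$$

To see this, draw $2n$ independent uniform unit vectors. Each such sum has expectation $O(n(d')^{-p/2})\le\beta/2$. By Markov's inequality, some outcome has at least $n$ vectors that satisfy the bound, and we keep $n$ of them.

Fix the type of run. Let $T_0\le T$ be the least horizon for which $N_{T_0}\ge n$ in Lemma 3.3, or put $T_0=T$ if there is none. Since $\log N_t/\log N_{t-1}\to1$, we have $N_{T_0}\le n^{1+o(1)}$. Put $N=\min\{n,N_{T_0}\}$, so that $N\ge\min\{n,N_T\}$. The points $w_1,\dots,w_N$ have a carrier whose overhead is at most

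$$d^{\,p/(2(p-1))+o(1)}\le d^{2/3+o(1)}\le d/2.$$

Apply Lemma 4.1 to $H(w)=\frac1p\sum_{j\le N}|w_j^\top w|^p$, with $\gamma=\beta/p$. Since $1\le pH(w_i)\le1+\beta$, every coreset satisfies

$$9\beta\le pH_S(w_i)\le3\qquad(1\le i\le N).$$

The right inequality bounds every multiplier of $H$ by $3$. Omitting row $i$ would then give $pH_S(w_i)\le3\beta$, which contradicts the left inequality. Thus all $N$ rows are needed. □

## C PROOF OF THE LOWER BOUND FOR SAFE STEP SIZES

Fix $p>2$ and $\varphi(u)=|u|^p/p$. Let $h\in(0,1/40]$ be a constant depending only on $p$, chosen in Lemma C.2. All asymptotic notation refers to $k\to\infty$ through even integers. Set

$$K=\lceil k^2\log k\rceil,\qquad\gamma=2(1-h)^K,\qquad\nu=e^{-k^3},\qquad\delta=e^{-k^4}.$$

### C.1 The instance

**Schedules and clocks.** Let $\mathcal W$ be the set of words in $\{h,2h\}^k$ with equally many letters of each kind. Then $|\mathcal W|=N$. A word $\omega$ defines the normalized step sizes $a_t=\omega_{t+1}$ for $0\le t<k$ and $a_t=h$ for $t\ge k$. For $1\le i\le K$, put

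$$\lambda_i=2+\frac iK,\qquad r_i(a)=\frac{1-\lambda_ia}{1-a},\qquad S^\omega_{i,t}=\prod_{t'<t}r_i(a_{t'}).$$

For $a\in\{h,2h\}$ and $i\ne j$, we have

$$\tfrac12\le r_i(a)\le1-h,\qquad r_i(h)-r_i(2h)\ge h,\qquad|r_i(h)-r_j(h)|\ge h/K.\tag{5}$$

The value $S_i^*=S^\omega_{i,k}$ does not depend on $\omega$, and it lies in $[2^{-k},(1-h)^k]$.

**Lemma C.1.** *There are real numbers $\alpha_i$ with $|\alpha_i|\le(K/h)^K=e^{o(k^3)}$ such that, for every integer $t\ge0$,*

$$\Big|\sum_{i=1}^K\alpha_ir_i(h)^t-\mathbf 1\{t=0\}\Big|\le\gamma/2.$$

*Proof.* Put $\rho_i=r_i(h)$ and $R(z)=\prod_i(\rho_i-z)/(1-\rho_iz)$. The rational function $1-R(0)R(z)$ vanishes at infinity and has simple poles at the points $1/\rho_i$. It therefore equals $\sum_i\alpha_i/(1-\rho_iz)$, where

$$\alpha_i=-R(0)(\rho_i-\rho_i^{-1})\prod_{j\ne i}\frac{\rho_i\rho_j-1}{\rho_i-\rho_j}.$$

The bound on $\alpha_i$ follows from (5). Since $|R|=1$ on the unit circle, all Taylor coefficients of $R$ have modulus at most one. Comparing coefficients and using $R(0)\le(1-h)^K$ completes the proof. □

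**Coordinates.** The variables are $u\in\mathbb R$, $s\in\mathbb R^K$ and, for each $\omega\in\mathcal W$, a path

$$y_{\omega,0},\ y_{\omega,1},\ \dots,\ y_{\omega,k},\ v_\omega.$$

The dimension is $O(kN)=e^{O(k)}$. Initially $u=1$, $s_i=\nu$ and $y_{\omega,0}=\nu$ for all $i$ and $\omega$. All other coordinates start at zero.

**Edges and gates.** Path $\omega$ has edges $0,\dots,k$, with differences

$$\Delta_{\omega,j}=y_{\omega,j}-y_{\omega,j+1}\quad(j<k),\qquad\Delta_{\omega,k}=y_{\omega,k}-\nu^2v_\omega.$$

Each edge has a linear form, called its gate:

$$\ell_{\omega,0}=u,\qquad\ell_{\omega,j}=\frac{s_1}\nu-c_{\omega,j}u\quad(0<j<k),\qquad\ell_{\omega,k}=\sum_{i=1}^K\frac{\alpha_is_i}{\nu S_i^*}.$$

Here $c_{\omega,j}=S^\omega_{1,j-1}\,r_1(3h-\omega_j)\in(0,1)$. It is the value of the first clock at time $j$ under a word that first differs from $\omega$ at position $j$.

**The objective.** Define $F=G+E+\sum_\omega\varphi(\nu v_\omega)$, where

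$$G=\mathbb E_\sigma\,\varphi\Big(u+\sum_i\sigma_i\sqrt{\tfrac{\lambda_i}{p-1}}\,s_i+\sqrt{\tfrac2{p-1}}\sum_{\omega,j}\sigma_{\omega,j}y_{\omega,j}\Big),$$

$$E=\frac\delta2\sum_{\omega,j}\big[\varphi(\ell_{\omega,j}+\Delta_{\omega,j})+\varphi(\ell_{\omega,j}-\Delta_{\omega,j})\big].$$

The expectation is a finite average over independent uniform signs. We call the terms $\varphi(\nu v_\omega)$ the *output rows*.

Write $F=\|Ax\|_p^p/p$. By Khintchine's inequality, the rows of $G$ form an operator whose $2\to p$ norm is bounded in terms of $p$ alone. The sum $E$ has $e^{O(k)}$ rows, each of weight $\delta/2$ and with coefficients at most $e^{O(k^3)}$, so its operator norm tends to zero. The output rows have operator norm at most $\nu$. Hence $\|A\|_{2\to p}\le C_p$ for large $k$, where $C_p$ does not depend on $h$.

### C.2 The runs are safe

Fix a word $\omega$ and run

$$x_{t+1}=x_t-a_tu_t^{2-p}\nabla F(x_t),\tag{6}$$

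where $u_t$ is the $u$-coordinate of $x_t$. A bar denotes division by $u_t$, so $\bar x_t=x_t/u_t$. By homogeneity, $x_{t+1}=u_t(\bar x_t-a_t\nabla F(\bar x_t))$. Let $\tau$ be the first time at which $\nu\|\bar v_t\|_p\ge20$.

**Lemma C.2.** *For every $t\le\tau$,*

$$0<u_t\le(1-h/2)^t,\qquad\bar s_{i,t}=\nu S^\omega_{i,t}+O(\nu^{3/2}),\qquad\|\bar y_t\|_\infty\le2\nu,\qquad\nu\|\bar v_t\|_p\le25.$$

*If $h$ is sufficiently small, every step before time $\tau$ is safe.*

*Proof.* Suppose that $t<\tau$ and $\|\bar s_t\|_\infty,\|\bar y_t\|_\infty\le2\nu$. At $\bar x_t$, every argument of $\varphi$ in $G$ is within $e^{O(k)}\nu$ of one. Taylor expansion of $\varphi'$ at one gives

$$\partial_uG=1+O(\nu^{3/2}),\qquad\partial_{s_i}G=\lambda_i\bar s_i+O(\nu^{3/2}),\qquad\partial_{y_{\omega',j}}G=2\bar y_{\omega',j}+O(\nu^{3/2}).$$

Every partial derivative of $E$ has size at most $\delta e^{O(k^3)}\le\nu^2$. Therefore $u_{t+1}/u_t=1-a_t+O(\nu^{3/2})$ and, coordinatewise,

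$$\bar s_{i,t+1}=r_i(a_t)\bar s_{i,t}+O(\nu^{3/2}),\qquad\bar y_{t+1}=\frac{1-2a_t}{1-a_t}\,\bar y_t+O(\nu^{3/2}).$$

Both multipliers lie in $[0,1-h]$, so the errors sum geometrically. This proves the first three estimates by induction. The output rows only shrink the coordinates of $v$. Hence

$$\nu\|\bar v_{t+1}\|_p\le\frac{20+o(1)}{1-2h-o(1)}\le25.$$

For $t<\tau$, we have $pF(\bar x_t)\le1+o(1)+20^p\le21^p$, so $\|Ax_t\|_p\le21u_t$. The step in (6) therefore satisfies (1) if $2h(p-1)C_p^2\,21^{p-2}\le1$. We fix $h$ accordingly. □

Lemma C.2 shows that every $\bar\Delta_{\omega',j}$ is $O(\nu)$. It also shows that every gate is within $\nu^{1/3}=o(\gamma)$ of its value at the ideal clocks $\bar s_i=\nu S^\omega_{i,t}$. Together with (5) and Lemma C.1, this gives four properties of run $\omega$ at times $t\le\tau$.

1. For every $\omega'$, we have $|\bar\ell_{\omega',j}|+|\bar\Delta_{\omega',j}|\le2$ whenever $j<k$ or $t\ge k$.
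2. At time $t=j$, the correct path has $|\bar\ell_{\omega,j}|-|\bar\Delta_{\omega,j}|\ge h2^{-k}$.
3. If $\omega'\ne\omega$ first differs from $\omega$ at position $j$, then $|\bar\ell_{\omega',j}|+|\bar\Delta_{\omega',j}|\le\gamma$ at time $t=j$. Here $j<k$, because the two words have the same letter counts.
4. For every $\omega'$ and every $t>k$, we have $|\bar\ell_{\omega',k}|+|\bar\Delta_{\omega',k}|\le\gamma$.

### C.3 The correct output dominates

**Lemma C.3.** *We have $k<\tau=O(k^5)$. At time $\tau$ of run $\omega$,*

$$\sum_{\omega'\ne\omega}|v_{\omega'}|^p=o(|v_\omega|^p).$$

*Proof.* We write the exact dynamics on each path as a product of nonnegative matrices. For real $\ell$ and $\Delta$, the mean value theorem gives

$$\tfrac12\big[\varphi'(\ell+\Delta)-\varphi'(\ell-\Delta)\big]=\kappa\Delta,$$

where

$$(p-1)(|\ell|-|\Delta|)_+^{p-2}\le\kappa\le(p-1)(|\ell|+|\Delta|)^{p-2}.\tag{7}$$

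Pairing the two values of $\sigma_{\omega',j}$ shows in the same way that $\partial_{y_{\omega',j}}G(\bar x_t)=\kappa'_j\bar y_{\omega',j}$, with $\kappa'_j=2+o(1)$.

Fix a path $\omega'$, and number its nodes $0,\dots,k+1$. Step $t<\tau$ multiplies its unnormalized coordinates by

$$M_t=I-a_t\Big[\operatorname{diag}\big(\kappa'_0,\dots,\kappa'_k,\ \nu^2|\nu\bar v_{\omega'}|^{p-2}\big)+\delta\sum_{j=0}^k\kappa_jd_jd_j^\top\Big].$$

Here $d_j$ is the coefficient vector of $\Delta_{\omega',j}$, and $\kappa_j\le e^{O(k^3)}$ satisfies (7) at $\bar x_t$.

The matrix $M_t$ is symmetric, tridiagonal and entrywise nonnegative, with $0\preceq M_t\preceq I$. Every principal submatrix that omits node $k+1$ has norm at most $1-h$. The last diagonal entry is $1-O(\nu^2)$. The entry for edge $j$ is $a_t\delta\kappa_j$, multiplied by $\nu^2$ when $j=k$.

Consequently, $v_{\omega',t}$ is $\nu$ times the total weight of the $t$-step walks from node $0$ to node $k+1$. There are no such walks for $t\le k$, so $\tau>k$. Put $V=\nu^3\delta^{k+1}$.

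**The correct path.** Consider the walk that crosses edge $j$ at step $j$ and then remains at the last node. By property 2 and (7),

$$v_{\omega,t}\ge Ve^{-O(k^2)}\qquad\text{for }k<t\le\min\{\tau,k^6\}.\tag{8}$$

Since $V=e^{-O(k^5)}$ and $u_t\le(1-h/2)^t$, it follows that $\tau=O(k^5)$.

**The other paths.** Classify a walk by the steps $t_0<\dots<t_k$ at which it first crosses edges $0,\dots,k$. Between its first arrival at node $j$ and step $t_j$, the walk remains in nodes $0,\dots,j$. By the bound on principal submatrices, all such segments of length $n$ have total weight at most $(1-h)^n$. The segments after step $t_k$ have total weight at most one. Summing over the $k+1$ waiting times contributes a factor of at most $h^{-(k+1)}$.

By property 1, each of the $k+1$ first crossings has $\kappa_j=O(1)$. If $\omega'\ne\omega$, at least one of them has $\kappa_j=O(\gamma^{p-2})$. Indeed, if $t_k>k$, then property 4 applies. If $t_k=k$, then $t_j=j$ for all $j$, and property 3 applies. Thus

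$$0\le v_{\omega',\tau}\le Ve^{O(k)}\gamma^{p-2}\le Ve^{-\Omega(k^2\log k)}.$$

Comparing this with (8) and summing over at most $2^k$ paths proves the lemma. □

### C.4 Every output row is necessary

*Proof of Theorem 5.1.* Let $F_S$ be a $\frac12$-coreset for the points reachable by $O(k^5)$ safe steps, with the constant supplied by Lemma C.3. Both $F$ and $F_S$ are homogeneous of degree $p$, so the guarantee also holds at the normalized points $\bar x_t$.

Fix a run $\omega$ and put $P=|\nu\bar v_{\omega,\tau}|^p$. Lemma C.3 gives

$$P\ge(1-o(1))20^p,\qquad pF(\bar x_\tau)=1+(1+o(1))P.$$

Output row $\omega$ carries at least half of the loss at this point, so its coreset multiplier is at most $3$. This holds for every output row.

We next bound the contribution of the remaining rows. At $\bar x_\tau$, the argument of $\varphi$ in each row of $G+E$ has absolute value at most $2$. At one of $\bar x_0$ and $\bar x_k$, the same argument has absolute value at least $2/5$:

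- The rows of $G$ and the rows of the first gates have argument $1+o(1)$ at $\bar x_0$.
- The rows of the last gates have argument $1+o(1)$ at $\bar x_k$.
- A row of an intermediate gate with constant $c$ has arguments $1-c+o(1)$ and $-c+o(1)$ at these two points.

Since $v=0$ at times $0$ and $k$, we have $pF=1+o(1)$ at both points. The coreset contribution of $G+E$ at $\bar x_\tau$ is therefore at most

$$5^p\big(F_S(\bar x_0)+F_S(\bar x_k)\big)\le\frac{4\cdot5^p}p.$$

If output row $\omega$ were omitted, we would obtain

$$pF_S(\bar x_\tau)\le4\cdot5^p+o(P)<\frac P2\le\frac p2F(\bar x_\tau),$$

where the strict inequality uses $20^p\ge16\cdot5^p$. This contradicts the coreset guarantee, so all $N$ output rows belong to the coreset.

Finally, $2^{k/2}\le N\le2^k$ and $d=O(kN)$, which give the two stated consequences. □
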